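\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\nH}[1]{\|#1\|_{\calH}}
\newcommand{\ipH}[2]{\langle #1,#2\rangle_{\calH}}

\title{Gradient Descent in Regularized MMD GAN:\\ A Short Proof of Non-Asymptotic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mroueh and Nguyen on the convergence of gradient descent in gradient regularized MMD GAN. The proof combines a scalar Taylor inequality with a linear combination of two eigenvalue bounds. It differentiates neither the MMD nor the mean embedding, compares no operators at different parameters, and does not pass through the regularized discrepancy. The hypotheses and the rate are those of the original theorem, and the step size condition loses its explicit dimension factors.
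\end{abstract}

\section{Introduction}

Generative Adversarial Networks \cite{GAN} fit a target distribution by adjusting the parameters of a generator. In MMD GAN \cite{Dziugaite,Li15,Li17} the loss is the maximum mean discrepancy \cite{Gretton}, which is in general not convex in these parameters. Mroueh and Nguyen \cite{MN} proposed to drive the generator by a witness function regularized with a parametric energy. Their main convergence result \cite[Theorem 9]{MN} says that the loss decays exponentially in a weighted sum of the learning rates, as long as the witness stays away from the null space of a certain Gram operator.\footnote{Statement numbers refer to the arXiv version of \cite{MN}.}

Their proof is, to our knowledge, the only one available. It differentiates the loss along a step, controls the variation of this derivative by estimates in the kernel space, and extracts the rate from an auxiliary discrepancy $\MMD_{\alpha,\beta}$. We show that these stages can be bypassed.

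\medskip
\noindent The contributions of this note are the following:
\begin{itemize}
\item We bound the loss after a step without computing its derivative (Lemma~\ref{lem:step}). Once the square is expanded, the cross term is the integral of one fixed real function, and Taylor's inequality applies sample by sample.
\item We read the rate directly off the equation defining the witness (Proposition~\ref{prop:rate}), by adding two inequalities with weights $\alpha$ and $\beta$.
\item We deduce the full theorem in one chain of inequalities (Theorem~\ref{thm:main}), with an explicit constant no larger than the one produced by the original proof.
\end{itemize}
Section~\ref{sec:related} states what is borrowed from earlier work. All proofs are in Appendix~\ref{app}. They use only calculus and basic Hilbert space theory, and invoke no result of \cite{MN}.

\section{Preliminaries}

Let $\Omega\subset\R^d$ and $\Theta\subset\R^n$ be open. Let $k$ be a bounded kernel on $\Omega$ with reproducing kernel Hilbert space $\calH$. The mean embedding $\mu_\rho=\int k(x,\cdot)\rho(dx)$ of a probability measure $\rho$ satisfies $\ipH{g}{\mu_\rho}=\int g\,d\rho$ for $g\in\calH$. We are given a target distribution $p$ on $\Omega$, a latent distribution $\nu$, and a generator $G_\theta(z)\in\Omega$ that is differentiable in $\theta\in\Theta$, with Jacobian $J_\theta(z)=(\partial G^j_\theta(z)/\partial\theta_i)_{ij}\in\R^{n\times d}$. The model, the residual and the loss are
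\[
q_\theta:=(G_\theta)_\#\nu,\qquad r_\theta:=\mu_p-\mu_{q_\theta},\qquad
\calF(q_\theta):=\tfrac12\MMD(p,q_\theta)^2=\tfrac12\nH{r_\theta}^2 .
\]
We make the regularity assumptions of \cite{MN}, where $\kappa,\tilde\kappa,M,\tilde M$ are called $L,\tilde L,D,\tilde D$:
\begin{align}
\nH{k(x,\cdot)-k(y,\cdot)}&\le\kappa\|x-y\|, &
\|\nabla_xk(x,\cdot)-\nabla_xk(y,\cdot)\|_{\calH^d}&\le\tilde\kappa\|x-y\|,\label{eq:k}\\
\|G_\theta(z)-G_{\theta'}(z)\|&\le M(z)\|\theta-\theta'\|, &
\|J_\theta(z)-J_{\theta'}(z)\|&\le\tilde M(z)\|\theta-\theta'\|,\label{eq:G}
\end{align}
with $\E_\nu[M^2]<\infty$ and $\E_\nu[\tilde M]<\infty$. Our matrix norm is the operator norm, so the last condition follows from its Frobenius norm version in \cite{MN}. Two constants will appear:
\[
A:=\kappa\,\E_\nu[M],\qquad B:=\tilde\kappa\,\E_\nu[M^2]+\kappa\,\E_\nu[\tilde M].
\]
We record the routine consequences of these assumptions.

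\begin{proposition}\label{prop:basic}
Every $g\in\calH$ is of class $C^1$, and
\[
\|\nabla g(x)\|\le\kappa\nH{g},\qquad
\|\nabla g(x)-\nabla g(y)\|\le\tilde\kappa\nH{g}\|x-y\|,\qquad
\|J_\theta(z)\|\le M(z).
\]
\end{proposition}

\begin{definition}[Parametric Grammian \cite{MN}]
Define the bounded operator $L_\theta:\calH\to\R^n$ by
\[
L_\theta g:=\int J_\theta(z)\nabla g(G_\theta(z))\,\nu(dz).
\]
Let $L_\theta^\top$ be its adjoint, and put $D_\theta:=L_\theta^\top L_\theta$.
\end{definition}

Writing out $(L_\theta^\top v)(y)=\langle L_\theta k(\cdot,y),v\rangle$ gives the integral that defines $L_\theta^\top$ in \cite{MN}, so the operators are the same. The operator $D_\theta$ is self-adjoint, nonnegative and of rank at most $n$. If $D_\theta\ne0$, let $\lambda(\theta)$ be its smallest nonzero eigenvalue. With $P_\theta$ the orthogonal projection onto the null space of $D_\theta$, put
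\[
a(\theta,f):=1-\frac{\nH{P_\theta f}^2}{\nH{f}^2}=\frac{\nH{f-P_\theta f}^2}{\nH{f}^2}\in[0,1]\qquad(f\neq0).
\]
Note that $a(\theta,f)>0$ forces $D_\theta\ne0$.

\section{Non-Asymptotic Convergence via a Fixed Residual}

\noindent\textbf{The Effect of One Step.}
The analytic ingredient is the following bound, valid for an arbitrary displacement of the parameter.

\begin{lemma}\label{lem:step}
If the segment $[\theta,\theta+h]$ lies in $\Theta$, then
\[
\nH{r_{\theta+h}}^2\le\nH{r_\theta}^2-2\langle L_\theta r_\theta,h\rangle+\big(A^2+B\nH{r_\theta}\big)\|h\|^2 .
\]
\end{lemma}

For $h=\e L_\theta f$ the linear term is $-2\e\ipH{r_\theta}{D_\theta f}$. The algebraic ingredient is that, when $f$ is the regularized witness, this quantity controls both of the other terms on the right.

\begin{proposition}\label{prop:rate}
Let $\alpha\ge0$, $\beta>0$ and $r=\alpha D_\theta f+\beta f$, where $a(\theta,f)>0$. With $s:=\lambda(\theta)a(\theta,f)$,
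\[
\ipH{r}{D_\theta f}\ge\beta\|L_\theta f\|^2
\qquad\text{and}\qquad
\ipH{r}{D_\theta f}\ge\frac{s}{\alpha s+\beta}\,\nH{r}^2 .
\]
\end{proposition}

\medskip
\noindent\textbf{The Iteration.}
Given $\theta_1\in\Theta$ and sequences $\alpha_\ell\ge0$, $\beta_\ell>0$, $\e_\ell>0$, the scheme of \cite{MN} is
\begin{equation}\label{eq:scheme}
f_\ell:=(\alpha_\ell D_{\theta_\ell}+\beta_\ell I)^{-1}r_{\theta_\ell},\qquad
\theta_{\ell+1}:=\theta_\ell+\e_\ell L_{\theta_\ell}f_\ell .
\end{equation}
Each segment $[\theta_\ell,\theta_{\ell+1}]$ is understood to lie in $\Theta$. This is automatic for $\Theta=\R^n$, and it is implicit in \cite{MN}, where the derivative of the loss is integrated along these segments.

\begin{theorem}[Mroueh--Nguyen, with an explicit constant]\label{thm:main}
Assume \eqref{eq:k}--\eqref{eq:G}. Let $0<\tau<1$, and let $C$ be any positive number with $C\ge\max\{A^2,\sqrt2B\}$. Suppose that the iteration \eqref{eq:scheme} satisfies, for every $\ell\ge1$,
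\begin{equation}\label{eq:hyp}
a(\theta_\ell,f_\ell)>\tau
\qquad\text{and}\qquad
\e_\ell\,C\Big(1+\sqrt{\calF(q_{\theta_1})}\Big)\le\beta_\ell .
\end{equation}
Then, for every $\ell\ge1$,
\[
\calF(q_{\theta_{\ell+1}})\le\calF(q_{\theta_1})\exp\Big(-\sum_{j=1}^\ell\e_j\chi_j\Big),
\qquad
\chi_j:=\frac{\lambda(\theta_j)a(\theta_j,f_j)}{\alpha_j\lambda(\theta_j)a(\theta_j,f_j)+\beta_j}>0 .
\]
If moreover $\alpha_j\le\tau/2$ and $\beta_j=\alpha_j\lambda(\theta_j)$ for all $j$, then $\chi_j\ge1$ and
\[
\calF(q_{\theta_{\ell+1}})\le\calF(q_{\theta_1})\exp\Big(-\sum_{j=1}^\ell\e_j\Big),
\]
which tends to zero when $\sum_j\e_j=\infty$.
\end{theorem}

This contains \cite[Theorem 9]{MN}. The conditions \eqref{eq:hyp} are the ones imposed there, with $C$ depending only on
\[
C_1=A,\qquad C_2=\sqrt{dn}\,A,\qquad C_3=\sqrt n\,\tilde\kappa\,\E_\nu[M^2],\qquad C_4=\sqrt d\,\kappa\,\E_\nu[\tilde M].
\]
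The estimates of \cite{MN} yield the value $C=\max\{C_1C_2,\sqrt2(C_3+C_4)\}$. It is admissible in Theorem~\ref{thm:main}, since $A^2\le C_1C_2$ and $B\le C_3+C_4$. Here, as in the original, $a(\theta_\ell,f_\ell)>\tau$ is a hypothesis on the trajectory.

\begin{remark}
The same proof gives two refinements. The step size condition can be relaxed to $\e_\ell\big(A^2+B\,\MMD(p,q_{\theta_\ell})\big)\le\beta_\ell$, which is the only form in which it is used. Also, $\lambda(\theta)a(\theta,f)$ can be replaced in the rate by the Rayleigh quotient $s=\|L_\theta f\|^2/\nH{f}^2$, which is at least as large. For this $s$, the first inequality in \eqref{eq:two} below is an equality and the second is the Cauchy--Schwarz inequality.
\end{remark}

\section{Related Work}\label{sec:related}

\noindent\textbf{The Original Proof.}
The algorithm and the theorem are due to Mroueh and Nguyen \cite{MN}. They write the loss as a double integral and differentiate it (their Lemma~7), prove three estimates in $\calH$ (Lemma~17), and integrate the derivative along a step while both the residual and the operator $L_\theta^\top$ move (Lemma~18). In our Lemma~\ref{lem:step} the residual is held fixed and $L_\theta$ is needed at one parameter only. This removes the derivative formula and every differentiation under an integral sign. The two estimates on $L_\theta^\top$ give way to one application of the product rule in $\R^n$.

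For the rate, they rewrite the decrease as the gap $\alpha^{-1}(\calF-\beta\,\MMD_{\alpha,\beta}^2)$, using their Proposition~4 and an identity from the proof of Corollary~5. They bound $\MMD_{\alpha,\beta}^2$ below in terms of the witness, turn this into an upper bound in terms of $\calF$, and substitute back. Our Proposition~\ref{prop:rate} replaces this round trip by one linear combination, which also covers $\alpha=0$. We keep three elementary facts from their argument: the Lipschitz bound on $\theta\mapsto\mu_{q_\theta}$, the first assertion of Proposition~\ref{prop:rate}, and the first inequality in \eqref{eq:two}.

\medskip
\noindent\textbf{Nonlinear Least Squares.}
Both proofs follow Polyak's pattern \cite{Polyak} of combining a quadratic upper bound with gradient domination. Since $L_\theta(\alpha D_\theta+\beta I)^{-1}=(\alpha L_\theta L_\theta^\top+\beta I)^{-1}L_\theta$, the scheme \eqref{eq:scheme} is a Levenberg--Marquardt method \cite{Levenberg,Marquardt} with a learning rate. Such methods are analyzed through upper models in \cite{Nesterov,MOT}, and $A^2+B\nH{r_\theta}$ has the form of the usual curvature constant in that literature; see \cite[Lemma 2]{MOT}. Those analyses are finite-dimensional, use other damping rules, and start from a residual map assumed to have a Lipschitz Jacobian. We work directly from the hypotheses on $k$ and $G$.

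\medskip
\noindent\textbf{MMD Descent and Smoothness of GANs.}
The exact expansion of the squared MMD is standard, and is used in \cite{SD} to compute a first variation. Smoothness of a generator loss is derived from regularity of the optimal discriminator in \cite{Chu}, an idea close to Lemma~\ref{lem:step}. A descent inequality for the nonparametric MMD flow is proved in \cite{Arbel}. More recently, \cite{Kang} established convergence of a parametric scheme with adaptive kernel lengthscales under gradient dominance and projection residual conditions. That scheme has a different preconditioner from \eqref{eq:scheme}.

\section{Conclusion}

The convergence theorem for regularized MMD GAN reduces to two observations. The current residual is a fixed smooth test function, which controls the error of a step. It is also a nonnegative combination of $f$ and $D_\theta f$, which determines the rate. Finding conditions on the generator that keep the witness away from the null space of $D_\theta$ is a separate question, which we have not addressed.

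\begin{thebibliography}{99}\small

\bibitem{Arbel} M. Arbel, A. Korba, A. Salim, and A. Gretton. Maximum mean discrepancy gradient flow. In \emph{NeurIPS}, 2019.

\bibitem{Chu} C. Chu, K. Minami, and K. Fukumizu. Smoothness and stability in GANs. In \emph{ICLR}, 2020. arXiv:2002.04185.

\bibitem{Dziugaite} G. K. Dziugaite, D. M. Roy, and Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. In \emph{UAI}, 2015.

\bibitem{GAN} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem{Gretton} A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Sch\"olkopf, and A. Smola. A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13:723--773, 2012.

\bibitem{Kang} S. S. Kang, L. Sharrock, X. Cheng, F.-X. Briol, and Z. Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.

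\bibitem{Levenberg} K. Levenberg. A method for the solution of certain non-linear problems in least squares. \emph{Quart. Appl. Math.}, 2:164--168, 1944.

\bibitem{Li17} C.-L. Li, W.-C. Chang, Y. Cheng, Y. Yang, and B. P\'oczos. MMD GAN: Towards deeper understanding of moment matching network. In \emph{NIPS}, 2017.

\bibitem{Li15} Y. Li, K. Swersky, and R. Zemel. Generative moment matching networks. In \emph{ICML}, 2015.

\bibitem{Marquardt} D. W. Marquardt. An algorithm for least-squares estimation of nonlinear parameters. \emph{J. Soc. Indust. Appl. Math.}, 11:431--441, 1963.

\bibitem{MOT} N. Marumo, T. Okuno, and A. Takeda. Majorization-minimization-based Levenberg--Marquardt method for constrained nonlinear least squares. arXiv:2004.08259, version of September 2021.

\bibitem{MN} Y. Mroueh and T. Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. In \emph{AISTATS}, PMLR 130:1720--1728, 2021. arXiv:2011.02402.

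\bibitem{SD} Y. Mroueh, T. Sercu, and A. Raj. Sobolev descent. In \emph{AISTATS}, 2019. arXiv:1805.12062.

\bibitem{Nesterov} Yu. Nesterov. Modified Gauss--Newton scheme with worst case guarantees for global performance. \emph{Optim. Methods Softw.}, 22(3):469--483, 2007.

\bibitem{Polyak} B. T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Comput. Math. Math. Phys.}, 3(4):864--878, 1963.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We recall the standard reproducing property for derivatives. The quotients $t^{-1}[k(x+te_i,\cdot)-k(x,\cdot)]$ are bounded in $\calH$ by \eqref{eq:k} and converge pointwise as $t\to0$. They therefore converge weakly, because the functions $k(y,\cdot)$ span a dense subspace. Thus $\partial_ig(x)=\ipH{g}{\partial_{x_i}k(x,\cdot)}$, and \eqref{eq:k} gives the second bound. In particular $g$ is $C^1$. The other two bounds hold because $g$ is $\kappa\nH{g}$-Lipschitz and $\theta\mapsto G_\theta(z)$ is $M(z)$-Lipschitz.
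\end{proof}

\subsection{Non-Asymptotic Convergence via a Fixed Residual}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $r:=r_\theta$ and $\delta:=\mu_{q_{\theta+h}}-\mu_{q_\theta}=\int[k(G_{\theta+h}(z),\cdot)-k(G_\theta(z),\cdot)]\,\nu(dz)$. By \eqref{eq:k}--\eqref{eq:G} we have $\nH{\delta}\le A\|h\|$, so
\begin{equation}\label{eq:square}
\nH{r_{\theta+h}}^2=\nH{r-\delta}^2\le\nH{r}^2-2\ipH{r}{\delta}+A^2\|h\|^2 .
\end{equation}
With $r$ and $z$ fixed, the real function $u\mapsto r(G_u(z))$ on $\Theta$ has gradient $J_u(z)\nabla r(G_u(z))$. By Proposition~\ref{prop:basic} and \eqref{eq:G}, the two factors are bounded by $M(z)$ and $\kappa\nH{r}$, and have Lipschitz constants $\tilde M(z)$ and $\tilde\kappa M(z)\nH{r}$. Their product thus has Lipschitz constant $(\tilde\kappa M(z)^2+\kappa\tilde M(z))\nH{r}$, and Taylor's inequality on $[\theta,\theta+h]$ gives
\[
r(G_{\theta+h}(z))-r(G_\theta(z))\ge\big\langle J_\theta(z)\nabla r(G_\theta(z)),h\big\rangle-\tfrac12\big(\tilde\kappa M(z)^2+\kappa\tilde M(z)\big)\nH{r}\|h\|^2 .
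\]
Integration against $\nu$ yields $\ipH{r}{\delta}\ge\langle L_\theta r,h\rangle-\frac12B\nH{r}\|h\|^2$. Insert this in \eqref{eq:square}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Write $D=D_\theta$. The first assertion follows from $\ipH{r}{Df}=\alpha\nH{Df}^2+\beta\|L_\theta f\|^2$. For the second, the nonzero eigenvalues of $D$ are at least $\lambda(\theta)$. Since $\lambda(\theta)\nH{f-P_\theta f}^2=s\nH{f}^2$ and $\lambda(\theta)\ge s$, this gives
\begin{equation}\label{eq:two}
\ipH{f}{Df}\ge s\ipH{f}{f},\qquad \ipH{Df}{Df}\ge s\ipH{Df}{f}.
\end{equation}
Adding $\beta$ times the first inequality to $\alpha$ times the second, we get $\ipH{r}{Df}\ge s\ipH{r}{f}$. Hence
\[
\nH{r}^2=\alpha\ipH{r}{Df}+\beta\ipH{r}{f}\le(\alpha+\beta/s)\ipH{r}{Df}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\calF(q_{\theta_\ell})\le\calF(q_{\theta_1})$, as holds for $\ell=1$. Drop the index $\ell$ and write $r=r_\theta$. As $\nH{r}\le\sqrt{2\calF(q_{\theta_1})}$, the choice of $C$ and \eqref{eq:hyp} give $\e(A^2+B\nH{r})\le\beta$. Apply Lemma~\ref{lem:step} with $h=\e L_\theta f$, and then the two assertions of Proposition~\ref{prop:rate}:
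\begin{align*}
\nH{r_{\theta_{\ell+1}}}^2
&\le\nH{r}^2-2\e\ipH{r}{D_\theta f}+\e\beta\|L_\theta f\|^2\\
&\le\nH{r}^2-\e\ipH{r}{D_\theta f}
\;\le\;(1-\e\chi)\nH{r}^2 .
\end{align*}
So $\calF(q_{\theta_{\ell+1}})\le e^{-\e_\ell\chi_\ell}\calF(q_{\theta_\ell})\le\calF(q_{\theta_1})$. By induction this holds for every $\ell$, and iterating it proves the first bound. Finally, let $\alpha_j\le\tau/2$ and $\beta_j=\alpha_j\lambda(\theta_j)$. Then $\alpha_j>0$, and with $a_j:=a(\theta_j,f_j)\in(\tau,1]$,
\[
\chi_j=\frac{a_j}{\alpha_j(1+a_j)}\ge\frac{\tau}{2\alpha_j}\ge1.\qedhere
\]
\end{proof}

\end{document}
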